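# On the Exact Price of Source Anonymity: Fisher Information with a Sharp Finite-Sample Remainder

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the Fisher information that remains when $n$ independent samples from $K$ groups of sources, on an alphabet of size $d\le\infty$, are observed in an unknown order. Chen and Wang identified it, up to $o(n)$, with the information in $n$ samples of the mixture distribution. That formula omits a nonnegative term, and the correct leading term is the information $J_n$ in the best linear statistic of the type. We prove that, for every $n$ and every model with scores bounded by $B$, the Fisher information of the type lies between $J_n$ and $J_n+12B^2\min\{K,d\}^3$. No condition is placed on the group sizes, the supports, or the overlap of the distributions. The worst-case remainder has exact order $B^2\min\{n,K^3,d^3\}$. Hence, for bounded scores, $J_n$ is uniformly accurate to $o(n)$ if and only if $\min\{K,d\}=o(n^{1/3})$. For fixed finite models we also obtain the exact asymptotic minimax mean squared error.**

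## I. Introduction

Data gathered from sensors, crowd workers or a privacy-preserving shuffler often arrive without the identities of their sources. When the sources follow different distributions, the missing identities cost statistical accuracy. Chen and Wang [1] posed the problem of quantifying this cost in point estimation. In their model, $n_k$ of the $n$ sources follow $P_{k;\theta}$, for $k=1,\dots,K$, and an unknown permutation is applied to the samples. They showed that an estimator loses nothing by using only the type (empirical distribution). The key quantity is therefore the Fisher information (FI) $\tilde I_n$ of the type.

Their main theorem [1, Theorem 3.2] concerns a fixed model on a finite alphabet and assumes an equicontinuity condition. It states that $\tilde I_n=nI_M+o(n)$, where $I_M$ is the FI of the mixture of the $K$ distributions. The tightness of the resulting Cramér–Rao bound was left open. As Section III shows, the prefactor needs a correction.

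In this paper we determine $\tilde I_n$ at every sample size, up to a remainder of optimal order. Let $m=\min\{K,d\}$, where $d$ is the alphabet size. Our first result is that, for bounded scores, $\tilde I_n$ exceeds an explicit quantity $J_n$ by at most $O(m^3)$, uniformly over all models. The remainder is thus $O(1)$ for finitely many groups on an arbitrary alphabet. It is also $O(1)$ on a fixed finite alphabet when all $n$ sources are different. Our second result is that the cubic order cannot be improved. Once $m^3/n\to\infty$, there are models in which $J_n$ predicts that almost all information is lost, while in fact almost none is. As an application, we settle the tightness question of [1] with the corrected prefactor.

The proof avoids approximating the distribution of the type. After its best linear approximation is subtracted, the score defines a circulation on the bipartite graph of groups and letters. Every cycle of this graph yields a statistic whose conditional mean given the type is exactly zero. We combine these statistics with weights given by spanning forests, and bound the error by an inequality for electrical resistances.

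### Related works

The closest result is due to Shvets [2], in shuffle privacy. For two groups with full support on a fixed finite alphabet, he linearizes the likelihood ratio between neighboring compositions, with a mean-square error of relative order $1/n$. He shows that the relevant covariance is the average $\Sigma$ of the group covariances, and that the mixture covariance gives too small a Fisher constant. Feng, Lv, Li and Jin [3] use the same $\Sigma$ for strictly positive permutation channels. We therefore claim no novelty for the form of the leading term in fixed full-support models. Both works use local limit expansions, whose constants depend on the alphabet and on the smallest probability. What is new here is the removal of all such dependence, the sharp order of the remainder, and the threshold $n^{1/3}$.

Han and Niles-Weed [4] and Liang and Han [5] bound the divergence of a shuffled sample from an i.i.d. mixture sample. Their overlap matrix is closely related to $\Omega$ below. The case $K=d=2$ is the classical question of the information in the margins of a $2\times2$ table [6].

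Several tools are borrowed. Margin-preserving moves along cycles are standard for contingency tables [7]. Our cycle weights are those of the circulation theory of Markov chains [8]. Our resistance inequality is a nonreversible form of Foster's theorem [9], [10]. Averaging products over paths with small overlap is an idea used, for example, in group synchronization [11].

## II. Problem Formulation and Preliminaries

### A. Problem formulation

The alphabet $\mathcal X$ is a standard Borel space with $d=|\mathcal X|\le\infty$, and $m\triangleq\min\{K,d\}$. The samples $X_1,\dots,X_n$ are independent with $X_i\sim P_{k(i);\theta}$, and group $k$ contains $n_k\ge1$ sources. The parameter $\theta$ lies in an open interval. The type is $\Pi\triangleq\frac1n\sum_i\delta_{X_i}$. The risk of an estimator $\phi$ is
$$\mathsf{MSE}^*_\theta(\phi)\triangleq\max_{\pi\in\mathcal S_n}\mathbb E_\theta\big[(\phi(X_{\pi(1)},\dots,X_{\pi(n)})-\theta)^2\big].$$
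By [1, Theorem 3.1], averaging $\phi$ over permutations gives a function of $\Pi$ with no larger risk.

We write $\mathbb E_k$ and $\mathrm{Var}_k$ for moments under $P_k=P_{k;\theta}$. The $L^2$ norm of a random variable is $\|\cdot\|$, and $A^+$ is the pseudoinverse of a matrix $A$.

### B. Fisher information and its linear part

Assume each family is differentiable in quadratic mean at $\theta$, with score $s_k$. Then $\mathbb E_ks_k=0$ and $\mathbb E_ks_k^2<\infty$. On a finite alphabet, differentiable probabilities with fixed supports suffice. The labeled sample has score $S=\sum_is_{k(i)}(X_i)$ and FI $I_n=\|S\|^2$. The score of a statistic is the conditional expectation of $S$ given that statistic [12], so
$$\tilde I_n=\|\mathbb E[S\mid\Pi]\|^2 .$$

For a square-integrable $f$, let $T_f\triangleq\sum_i(f(X_i)-\mathbb Ef(X_i))$, which is a function of $\Pi$. Define
$$J_n\triangleq\sup_f\big\{2\mathbb E[ST_f]-\|T_f\|^2\big\}.\tag{1}$$
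This is the squared norm of the projection of $S$ onto the closed span of the $T_f$. Hence $J_n\le\tilde I_n\le I_n$. By independence, $J_n=nJ(n_1/n,\dots,n_K/n)$, where
$$J(\alpha)\triangleq\sum_k\alpha_k\mathbb E_ks_k^2-\inf_f\sum_k\alpha_k\mathrm{Var}_k(s_k-f).\tag{2}$$

For a positive probability vector $\alpha$, let $M=\sum_k\alpha_kP_k$ and $\beta_k=\alpha_k\,dP_k/dM$. The mixture has score $\bar s=\sum_k\beta_ks_k$ and FI $I_M=\mathbb E_M\bar s^2$.

*Lemma 2.1 (Closed Forms):* The function $J$ is continuous at positive $\alpha$, and
$$J(\alpha)=I_M+\gamma^{\mathsf T}\Omega^+\gamma,\qquad \gamma_k\triangleq\alpha_k\mathbb E_k\bar s,\qquad\Omega\triangleq\mathrm{diag}(\alpha)-\mathbb E_M[\beta\beta^{\mathsf T}].\tag{3}$$
The last term is nonnegative and vanishes if and only if $\gamma=0$. On a finite alphabet, with $\dot M=\partial_\theta M_\theta$,
$$J(\alpha)=\dot M^{\mathsf T}\Sigma^+\dot M,\qquad\Sigma\triangleq\sum_k\alpha_k\big(\mathrm{diag}(P_k)-P_kP_k^{\mathsf T}\big).\tag{4}$$

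The proof is in Appendix A.

## III. Main Results

Our first result holds for every model and every sample size.

***Theorem 3.1 (Finite-Sample Fisher Information):*** *If $|s_k|\le B$ holds $P_k$-almost surely for every $k$, then*
$$J_n\le\tilde I_n\le J_n+12\,m^3B^2.\tag{5}$$
*For arbitrary scores and every $B\ge0$,*
$$\sqrt{\tilde I_n-J_n}\le\sqrt{12m^3}\,B+\Big(\sum_kn_k\,\mathbb E_k(|s_k|-B)_+^2\Big)^{1/2}.\tag{6}$$

The proof occupies Sections IV and V.

*Corollary 3.1 (Asymptotic Fisher Information):* For $K$ fixed families on any alphabet, if $n_k/n\to\alpha_k>0$ for every $k$, then
$$\tilde I_n/n\to I_M+\gamma^{\mathsf T}\Omega^+\gamma .$$
More generally, $\tilde I_n=J_n+o(n)$ along any sequence of models with $m=o(n^{1/3})$ and uniformly integrable squared scores.

*Proof:* Divide (6) by $\sqrt n$, let $n\to\infty$ and then $B\to\infty$. For the first claim, also apply Lemma 2.1. ■

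*Remark 3.1:* For a vector parameter whose scores have Euclidean norm at most $B$, apply (5) in each direction. This gives $0\preceq\tilde I_n-J_n\preceq12m^3B^2\,\mathrm{Id}$ for the information matrices.

Our second result shows that the remainder has the right order. By rescaling $\theta$ we may take $B=1$. Then (5) and $I_n\le n$ give $\tilde I_n-J_n\le\min\{n,12m^3\}$.

***Theorem 3.2 (Optimality and Threshold):*** *There is an absolute constant $c>0$ such that the following hold.*

1) *For all integers $n\ge2$ and $h\ge3$, some model with $n$ sources, $K,d\le h$ and $|s_k|\le1$ satisfies*
$$\tilde I_n-J_n\ge c\min\{n,h^3\}.$$
2) *If $h_n^3/n\to\infty$, some sequence of models with $n$ sources, $K,d\le h_n$ and $|s_k|\le1$ satisfies*
$$I_n/n\to1,\qquad\tilde I_n/n\to1,\qquad J_n/n\to0 .$$

*Sketch of Proof:* Place informative sources along a path of letters, and join its endpoints by many short paths of uninformative sources. These add noise to every useful linear statistic. Since counts are integers, however, the type reveals most of this noise exactly. The full proof is in Appendix B.

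The third result returns to the setting of [1]. Write $J_\theta$ for $J(\alpha)$ at the parameter $\theta$.

***Theorem 3.3 (Tightness):*** *Fix a finite alphabet and $K$ continuously differentiable families whose supports do not depend on $\theta$. Let $n_k/n\to\alpha_k>0$. Suppose $\theta\mapsto M_\theta$ is injective with nonzero derivative on a compact interval $\Theta_0$ of positive length. Then there are estimators $\hat\theta_n(\Pi)$ with $n\,\mathsf{MSE}^*_\theta(\hat\theta_n)\to1/J_\theta$ uniformly on $\Theta_0$, and*
$$\lim_{n\to\infty}n\inf_\phi\sup_{\theta\in\Theta_0}\mathsf{MSE}^*_\theta(\phi)=\max_{\theta\in\Theta_0}1/J_\theta .$$

The proof, in Appendix C, combines Corollary 3.1 with a classical one-step construction. We do not analyze the maximum likelihood estimator.

Two examples show how these results differ from [1, Theorem 3.2]. First let a fraction $\alpha\in(0,1)$ of the sources follow $\mathrm{Ber}(\theta)$, and let the rest always output $0$. The type is equivalent to a binomial count. The divergence between its laws at $\theta$ and $\phi$ is $n_1D(\mathrm{Ber}(\theta)\|\mathrm{Ber}(\phi))$, so the equicontinuity hypothesis of [1] holds. Yet
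$$\frac{\tilde I_n}{n}\to\frac{\alpha}{\theta(1-\theta)}>\frac{\alpha}{\theta(1-\alpha\theta)}=I_M .$$
The discrepancy arises in [1, Lemma 4.4], whose minimizer need not satisfy the constraint $\sum_xf_0(x)=0$ imposed earlier in that proof.

Next take the example of [1], with groups $\mathrm{Ber}(\theta)$ and $\mathrm{Ber}(1-\theta)$ and $\alpha=n_1/n$. For fixed $\theta$, (4) and (5) give
$$\tilde I_n=\frac{n(1-2\alpha)^2}{\theta(1-\theta)}+O(1).$$
Anonymity therefore retains the fraction $(1-2\alpha)^2$ of the information, whatever the value of $\theta$.

## IV. Finite-Sample Fisher Information

In this section we prove Theorem 3.1. Assume for now that $\mathcal X$ is finite. A *cell* is a pair $e=(k,a)$ with $P_k(a)>0$. Let $N_e$ count the samples of group $k$ that equal $a$, and set
$$\nu_e\triangleq n_kP_k(a),\qquad Z_e\triangleq N_e/\nu_e,\qquad\xi_e\triangleq Z_e-1 .$$
For any array $y$ and set of indices $A$, write $y^A=\prod_{e\in A}y_e$. Call a nonempty set of cells *admissible* if no group occurs in it twice. We need three lemmas.

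*Lemma 4.1:* For real coefficients $c_A$ indexed by admissible sets,
$$\Big\|\sum_Ac_A\xi^A\Big\|^2\le\sum_Ac_A^2/\nu^A .$$

*Proof:* Distinct groups are independent and $\mathbb E\xi_e=0$. So terms involving different sets of groups are orthogonal. Within group $k$,
$$\mathbb E[\xi_{ka}\xi_{kb}]=\mathbb 1\{a=b\}/\nu_{ka}-1/n_k,$$
and this covariance matrix is dominated by $\mathrm{diag}(1/\nu_{ka})$. For a fixed set of groups, the Gram matrix of the $\xi^A$ is the tensor product of these covariance matrices. Tensor products preserve the order of positive semidefinite matrices. ■

*Lemma 4.2:* If two admissible sets $A,A'$ involve the same groups and the same multiset of letters, then $\mathbb E[Z^A-Z^{A'}\mid\Pi]=0$.

*Proof:* Write $A=\{(k,a_k):k\in\mathcal K\}$, and fix one source $i_k$ in each group $k\in\mathcal K$. By exchangeability within groups, for any function $F$,
$$\mathbb E[F(\Pi)Z^A]=\mathbb E\big[F(\Pi)\mid X_{i_k}=a_k\ \forall k\in\mathcal K\big]=\mathbb E\,F\Big(\frac1n\sum_{k\in\mathcal K}\delta_{a_k}+\frac1n\sum_{i\notin\{i_k:k\in\mathcal K\}}\delta_{X_i}\Big).$$
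The right side is the same for $A'$. ■

A *circulation* on a finite directed graph is a family of positive edge weights $j_e$ with equal inflow and outflow at each vertex. A *cycle* always means a simple directed cycle, viewed as a set of edges.

*Lemma 4.3 (Cycle Decomposition):* Let $j$ be a circulation on a bipartite directed graph, and let $W$ be one of its two vertex classes. There are numbers $w_C,\rho_C\ge0$, indexed by the cycles, such that $w(A)\triangleq\sum_{C\supseteq A}w_C$ satisfies:

1) $w(\{e\})=j_e$ for every edge $e$.
2) $w(A)\le\rho_C^{|A|-1}j^A$ whenever $\emptyset\ne A\subseteq C$ and the edges of $A$ all leave $W$ or all enter $W$.
3) $\sum_Cw_C\rho_C\le3|W|$.

This lemma is proved in Section V.

*Proof of Theorem 3.1:* We first show that
$$\|\mathbb E[S\mid\Pi]\|^2-J_n\le12m^3B^2\tag{7}$$
for any centered functions $s_k$, each taking values in some interval of length $2B$. This is a statement about projections, and does not require the $s_k$ to arise as scores.

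**Part 1 (The Residual Is a Circulation):** Since $\mathcal X$ is finite, some $f$ attains (1). Put $G=S-T_f$. It is orthogonal to every $T_{f'}$, and $T_f$ is a function of $\Pi$. Hence the left side of (7) equals $\|\mathbb E[G\mid\Pi]\|^2$.

We have $G=\sum_eg_eN_e$, where
$$g_{ka}=s_k(a)-f(a)+\mathbb E_kf .\tag{8}$$
Centering gives $\sum_a\nu_{ka}g_{ka}=0$ for each $k$. Orthogonality to $T_{\mathbb 1_a}$ gives $\sum_k\nu_{ka}g_{ka}=0$ for each $a$.

Form a bipartite graph on the groups and letters. Direct the cell $(k,a)$ from $k$ to $a$ if $g_{ka}>0$, direct it from $a$ to $k$ if $g_{ka}<0$, and omit it otherwise. The two identities say that $j_e\triangleq\nu_e|g_e|$ is a circulation. With $\sigma_e=\mathrm{sign}(g_e)$, they also give
$$G=\sum_e\sigma_ej_e\xi_e .\tag{9}$$

A cycle $C$ splits into its positive edges $C^+$ and its negative edges $C^-$. Each vertex of $C$ meets exactly one edge of each kind. So $C^+$ and $C^-$ are matchings of the same groups to the same letters, and each has at most $m$ edges. The terms of (8) involving $f$ cancel around $C$, which gives
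$$\ell_C\triangleq\sum_{e\in C}|g_e|=\sum_{(k,a)\in C^+}s_k(a)-\sum_{(k,a)\in C^-}s_k(a)\le2Bm .\tag{10}$$

**Part 2 (Subtracting a Statistic with Zero Conditional Mean):** Apply Lemma 4.3 with $W$ the smaller vertex class, so that $|W|=m$. Call $C$ *good* if $\rho_C\ell_C\le1$, and *bad* otherwise. Define
$$U\triangleq\sum_{C\text{ good}}w_C\big(Z^{C^+}-Z^{C^-}\big).$$
By Lemma 4.2, $\mathbb E[U\mid\Pi]=0$. Therefore $\|\mathbb E[G\mid\Pi]\|\le\|G-U\|$.

Let $w'(A)$ be the total weight of the good cycles containing $A$. Expanding $Z_e=1+\xi_e$, the constant terms cancel and
$$U=\sum_A\sigma_Aw'(A)\xi^A .$$
Here and below, $A$ ranges over admissible sets whose edges share one sign $\sigma_A$. By (9) and Lemma 4.1,
$$\|G-U\|^2\le\sum_e\frac{(j_e-w'(\{e\}))^2}{\nu_e}+\sum_{|A|\ge2}\frac{w'(A)^2}{\nu^A}.\tag{11}$$

**Part 3 (Bounding the Two Sums):** By property 1), $j_e-w'(\{e\})$ is the weight of the bad cycles through $e$, and it is at most $j_e=\nu_e|g_e|$. So the first sum in (11) is at most
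$$\sum_e|g_e|\sum_{C\ni e,\ C\text{ bad}}w_C=\sum_{C\text{ bad}}w_C\ell_C\le\sum_{C\text{ bad}}w_C\rho_C\ell_C^2 .$$
In the second sum, expand one factor $w'(A)$ over good cycles and bound the other by property 2). The sum is then at most
$$\sum_{C\text{ good}}w_C\sum_{\substack{A\subseteq C\\|A|\ge2}}\rho_C^{|A|-1}|g|^A\le\sum_{C\text{ good}}w_C\sum_{i\ge2}\frac{\rho_C^{i-1}\ell_C^i}{i!}\le\sum_{C\text{ good}}w_C\rho_C\ell_C^2 .$$
The last step uses $\rho_C\ell_C\le1$ and $\sum_{i\ge2}1/i!<1$. Now (10) and property 3) give
$$\|G-U\|^2\le\sum_Cw_C\rho_C\ell_C^2\le3m(2Bm)^2 .$$
This proves (7) on finite alphabets.

**Part 4 (General Alphabets):** Suppose $d=\infty$, so $m=K$. Take increasing finite $\sigma$-fields $\mathcal F_t$ that generate the Borel sets. Let $\Pi_t$ be the type of the samples quantized by $\mathcal F_t$.

Replacing $s_k$ by $\mathbb E_k[s_k\mid\mathcal F_t]$ preserves centering and the interval condition. It also leaves unchanged $\mathbb E[S\mid\Pi_t]$, and $\mathbb E[ST_f]$ for $\mathcal F_t$-measurable $f$. Thus the quantity (1) for the quantized model is at most $J_n$, and the finite case gives
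$$\|\mathbb E[S\mid\Pi_t]\|^2\le J_n+12K^3B^2 .$$
The $\sigma$-fields $\sigma(\Pi_t)$ increase and generate $\sigma(\Pi)$. Martingale convergence in $L^2$ yields (7), and hence (5).

**Part 5 (Unbounded Scores):** Let $\mathsf Q$ be conditional expectation given $\Pi$ minus the projection onto the closed span of the $T_f$. The two ranges are nested, so $\mathsf Q$ is an orthogonal projection and $\|\mathsf QS\|^2=\tilde I_n-J_n$.

Clip each $s_k$ to $[-B,B]$ and recenter it, and let $S'$ be the resulting sum. Then $\|\mathsf QS\|\le\|\mathsf QS'\|+\|S-S'\|$. The first term is bounded by (7), and
$$\|S-S'\|^2\le\sum_kn_k\mathbb E_k(|s_k|-B)_+^2 .$$
This proves (6). ■

## V. Cycle Decomposition of a Circulation

*Proof of Lemma 4.3:* We may discard isolated vertices and treat connected components separately. A connected graph carrying a circulation is strongly connected. Let $V$ be its vertex set and $q_u$ the outflow of $u$. Define $L=\mathrm{diag}(q)-(j_{uv})$, with $j_{uv}=0$ on non-edges. All row sums and column sums of $L$ vanish.

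For nonempty $R\subseteq V$, let $L[R]$ be $L$ with the rows and columns of $R$ deleted. Put $\tau(R)=\det L[R]$, with $\tau(V)=1$. A *forest rooted at $R$* is an acyclic edge set with exactly one edge leaving each vertex outside $R$, and none leaving a vertex of $R$. The matrix-tree theorem [13] states that $\tau(R)=\sum_Fj^F$, summed over these forests. In particular $\tau(R)>0$. Both kernels of $L$ are spanned by the all-ones vector, so its adjugate has equal entries. Hence $\tau(\{u\})=\tau$ does not depend on $u$.

**Part 1 (The Weights):** Let $V(C)$ be the vertex set of $C$. Define
$$w_C\triangleq\frac{j^C\,\tau(V(C))}{\tau},\qquad r(u,v)\triangleq\frac{\tau(\{u,v\})}{\tau}\quad(u\ne v),\qquad\rho_C\triangleq\max_{u,v\in W\cap V(C)}r(u,v),$$
with $r(u,u)=0$.

A *unicycle* is an edge set with exactly one edge leaving each vertex and exactly one cycle. Thus $\tau w_C$ is the total weight of the unicycles whose cycle is $C$. Consider the unicycles whose cycle contains a given nonempty set $A$. Deleting $A$ maps them injectively to forests rooted at the tails of $A$. For $A=\{e\}$ this map is a bijection, which proves property 1). In general it gives
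$$w(A)\le j^A\,\tau(R)/\tau,\tag{12}$$
where $R$ is the set of tails of $A$. Reversing all edges transposes $L$ and changes neither $\tau(\cdot)$ nor the cycle weights. So (12) also holds when $R$ is the set of heads. In either case of property 2), we may therefore use (12) with $R\subseteq W\cap V(C)$ and $|R|=|A|$.

Let $\mathsf P=(j_{uv}/q_u)$, an irreducible stochastic matrix. Then
$$L[R]^{-1}=\sum_{i\ge0}\mathsf P[R]^i\,\mathrm{diag}(1/q_v)_{v\notin R}.$$
Its entries are nonnegative and can only decrease when $R$ grows. By Cramer's rule, for $u\in R$ and $v\notin R$,
$$\frac{\tau(R\cup\{v\})}{\tau(R)}=(L[R]^{-1})_{vv}\le(L[\{u\}]^{-1})_{vv}=r(u,v).$$
Adding vertices one at a time gives $\tau(R)/\tau\le\rho_C^{|R|-1}$ for $R\subseteq W\cap V(C)$. With (12), this proves property 2).

**Part 2 (Triangle Inequality):** For $o\in V$, let $\Gamma^o$ be $L[\{o\}]^{-1}$ padded with a zero row and column. For $u\ne v$, put $y=\Gamma^o(\delta_v-\delta_u)$. The equation $Ly=\delta_v-\delta_u$ holds outside $o$ by definition. It holds at $o$ because both sides sum to zero.

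The vector $y-y_u\mathbf 1$ solves the same equation and vanishes at $u$, so it equals $\Gamma^u\delta_v$. Reading its $v$-th entry gives
$$r(u,v)=\Gamma^o_{uu}+\Gamma^o_{vv}-\Gamma^o_{uv}-\Gamma^o_{vu}.\tag{13}$$
The entries of $\Gamma^o$ are nonnegative and $\Gamma^o_{uu}=r(u,o)$. Hence $r(u,v)\le r(u,o)+r(o,v)$, and $r$ is a metric.

**Part 3 (A Foster-Type Inequality):** For $u,v\in W$, let
$$\hat j_{uv}=\sum_{x\notin W}j_{ux}j_{xv}/q_x .$$
The row sums and column sums of $\hat j$ are both $(q_u)_{u\in W}$. Since the graph is bipartite, $\hat L=\mathrm{diag}(q_u)_{u\in W}-\hat j$ is the Schur complement of $L$ on $W$.

Fix $o\in W$ and put $\hat L_o=\hat L[\{o\}]$. By block inversion, $\hat L_o^{-1}$ is the restriction of $\Gamma^o$ to $W\setminus\{o\}$. Also
$$y^{\mathsf T}\hat Ly=\tfrac12\sum_{u,v}\hat j_{uv}(y_u-y_v)^2 ,$$
so connectivity makes $H=(\hat L_o+\hat L_o^{\mathsf T})/2$ positive definite. Write $\hat L_o=H^{1/2}(\mathrm{Id}+\Psi)H^{1/2}$ with $\Psi$ skew-symmetric. By (13),
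$$\sum_{u,v\in W}\hat j_{uv}\,r(u,v)=2\,\mathrm{tr}(H\hat L_o^{-1})=2\,\mathrm{tr}\big((\mathrm{Id}+\Psi)^{-1}\big)\le2|W|,\tag{14}$$
because the eigenvalues of $\Psi$ are purely imaginary.

**Part 4 (Summing over Cycles):** Any two vertices of $W\cap V(C)$ split $C$ into two arcs. Applying the triangle inequality along both shows that $2\rho_C$ is at most the sum of $r(u,v)$ over the segments $u\to x\to v$ of $C$ with $x\notin W$. Hence
$$2\sum_Cw_C\rho_C\le\sum_{x\notin W}\sum_{u,v\in W}w(\{ux,xv\})\,r(u,v).\tag{15}$$

Fix $x\notin W$. By property 1), $w(\{ux,xv\})/q_x$ is the law of a random pair $(u,v)$ with marginals $j_{ux}/q_x$ and $j_{xv}/q_x$. Draw $u'$ and $v'$ from these marginals, independently of each other and of $(u,v)$. Then
$$r(u,v)\le r(u,v')+r(u',v')+r(u',v),$$
and each pair on the right has the product law. Taking expectations, the inner sum in (15) is at most $3\sum_{u,v}j_{ux}j_{xv}\,r(u,v)/q_x$. Summing over $x$ and using (14) bounds (15) by $6|W|$. This proves property 3). ■

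## Appendix

### A. Proof of Lemma 2.1

The infimum in (2) is nondecreasing in each $\alpha_k$ and homogeneous of degree one. It is therefore continuous on the open positive orthant.

Expanding (2) gives $J=\sup_f\{2\mathbb E_M[\bar sf]-\sum_k\alpha_k\mathrm{Var}_kf\}$. On a finite alphabet this is $\sup_f\{2f^{\mathsf T}\dot M-f^{\mathsf T}\Sigma f\}$. The supremum is finite, so it equals (4).

In general, use $\mathrm{Var}_kf=\min_{c_k}\mathbb E_k(f-c_k)^2$ to write
$$J=\sup_{c\in\mathbb R^K}\sup_f\Big\{2\mathbb E_M[f(\bar s+c^{\mathsf T}\beta)]-\mathbb E_Mf^2-\sum_k\alpha_kc_k^2\Big\}.$$
The inner maximizer is $f=\bar s+c^{\mathsf T}\beta$, so $J=I_M+\sup_c\{2c^{\mathsf T}\gamma-c^{\mathsf T}\Omega c\}$. Finiteness of $J$ forces $\Omega\succeq0$ and $\gamma\in\mathrm{range}(\Omega)$. This gives (3) and the equality condition. ■

### B. Proof of Theorem 3.2

Take integers $p,t,b\ge1$ and $\lambda\ge2$ with $pt+b\lambda\le n$. The following model is evaluated at $\theta=0$.

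- The *trunk* has letters $0,\dots,p$. For $1\le k\le p$, group $k$ has $t$ sources. Each outputs $k$ with probability $(1+\theta)/2$, and $k-1$ otherwise.
- There are $b$ *branches*. Each is a path of $\lambda$ edges from letter $0$ to letter $p$ through $\lambda-1$ new letters. Each edge carries one source, which outputs a uniformly chosen endpoint.
- Any remaining sources always output $0$.

Then $K,d\le p+b\lambda+1$, $|s_k|\le1$ and $I_n=pt$. With $x=pb/t$, we claim that
$$J_n=\frac{pt}{1+x/\lambda},\qquad\tilde I_n\ge pt\,(1-2^{1-\lambda}x).\tag{16}$$

For the first claim, let $f(p)-f(0)=2D$. Then $\mathbb E[ST_f]=tD$. A source on the edge $\{a,a'\}$ contributes $(f(a)-f(a'))^2/4$ to $\|T_f\|^2$. By Cauchy–Schwarz,
$$\|T_f\|^2\ge D^2(t/p+b/\lambda),$$
with equality when $f$ is linear along the trunk and along each branch. Maximizing (1) over $D$ gives the formula for $J_n$.

For the second claim, let $Y_k$ count the sources of group $k$ that output $k$, so $S=\sum_{k=1}^p(2Y_k-t)$. Let $\eta_{i,l}$ indicate that the $l$-th source of branch $i$ outputs the endpoint that comes first along the branch. The count of an interior trunk letter $k$ is $Y_k+t-Y_{k+1}$. The count of letter $0$ is a constant plus $\sum_i\eta_{i,1}-Y_1$. Hence
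$$S=2p\sum_{i=1}^b\eta_{i,1}+(\text{a function of }\Pi).$$
The interior counts of branch $i$ reveal all differences $\eta_{i,l+1}-\eta_{i,l}$. They determine $\eta_{i,1}$ unless all $\lambda$ indicators agree, which has probability $2^{1-\lambda}$. Estimate $\eta_{i,1}$ by $1/2$ in that event, and exactly otherwise. The $b$ errors are independent and centered, each with variance $2^{1-\lambda}/4$. Therefore
$$I_n-\tilde I_n=\|S-\mathbb E[S\mid\Pi]\|^2\le p^2b\,2^{1-\lambda},$$
which completes (16).

*Statement 1).* Let $p=\lfloor\min\{(n/5)^{1/3},h/6\}\rfloor$. If $p\ge1$, take $b=p$, $t=p^2$ and $\lambda=4$. Then $pt+b\lambda\le5p^3\le n$, $K,d\le5p+1\le h$ and $x=1$. By (16),
$$\tilde I_n-J_n\ge\Big(\frac78-\frac45\Big)p^3\ge\frac3{320}\min\Big\{\frac n5,\frac{h^3}{216}\Big\}.$$
If $p=0$, then $\min\{n,h^3\}\le125$ and a constant gap suffices. Take one source $\mathrm{Ber}(\frac12+\frac\theta4)$, one source $\mathrm{Ber}(\frac14-\frac\theta4)$, and $n-2$ sources equal to $0$. At $\theta=0$ the scores are bounded by $1$ and $\dot M=0$, so $J_n=0$. The probability of two ones has derivative $-1/16$, so $\tilde I_n$ is a positive constant independent of $n$.

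*Statement 2).* Decreasing $h=h_n$ if necessary, assume $h\le\sqrt n$. Put $\omega=h^3/n\to\infty$ and
$$p=\lfloor h/3\rfloor,\qquad\lambda=\lceil2\log_2\omega\rceil,\qquad b=\lfloor p/\lambda\rfloor,\qquad t=\lfloor n/p\rfloor-1 .$$
For large $n$, we have $pt+b\lambda\le n$ and $K,d\le2p+1\le h$. Also $pt\sim n$. Since $\lambda=O(\log n)$, we have $b\sim p/\lambda$ and $x\sim\omega/(27\lambda)$. Thus $x/\lambda\to\infty$ and $2^{1-\lambda}x\to0$, and (16) gives the result. ■

### C. Proof of Theorem 3.3

Let $M^{(n)}_t=\sum_k(n_k/n)P_{k;t}$, which converges to $M_t$ in $C^1(\Theta_0)$. Write $|\cdot|$ for the Euclidean norm. By injectivity, the nonzero derivative and compactness, there is $c_0>0$ such that
$$|M^{(n)}_t-M^{(n)}_\theta|\ge c_0|t-\theta|$$
on $\Theta_0$ for all large $n$. Let $\tilde\theta$ minimize $|\Pi-M^{(n)}_t|$ over $t\in\Theta_0$, and put $D=\Pi-M^{(n)}_\theta$. Then $|\tilde\theta-\theta|\le2|D|/c_0$.

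The kernel of $\Sigma_t$ consists of the functions that are constant on each group's support. It does not depend on $t$ and is orthogonal to $\dot M_t\ne0$. So $J_t$ is positive and continuous, and $v_t=\Sigma_t^+\dot M_t/J_t$ is continuous. Moreover $v_t^{\mathsf T}\dot M_t=1$ and $v_t^{\mathsf T}\Sigma_tv_t=1/J_t$. Define
$$\hat\theta_n=\tilde\theta+v_{\tilde\theta}^{\mathsf T}\big(\Pi-M^{(n)}_{\tilde\theta}\big).$$
Then
$$\hat\theta_n-\theta-v_\theta^{\mathsf T}D=(v_{\tilde\theta}-v_\theta)^{\mathsf T}D+\int_\theta^{\tilde\theta}v_{\tilde\theta}^{\mathsf T}\big(\dot M_{\tilde\theta}-\dot M^{(n)}_t\big)\,dt .$$
By uniform continuity, for every $\epsilon>0$ and all large $n$ the right side is at most $\epsilon|D|+C_\epsilon|D|^2$ in absolute value. Uniformly in $\theta$, we have $\mathbb E|D|^4=O(n^{-2})$ and $n\,\mathrm{Cov}(D)\to\Sigma_\theta$. Hence $n\,\mathsf{MSE}^*_\theta(\hat\theta_n)\to1/J_\theta$ uniformly.

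For the converse, it suffices to consider functions $\phi$ of $\Pi$. Let $\mu$ be a smooth prior density with finite Fisher information $I(\mu)$, supported in the interior of $\Theta_0$. The van Trees inequality [14] states that
$$\int\mathbb E_\theta(\phi(\Pi)-\theta)^2\mu(\theta)\,d\theta\ge\Big(\int\tilde I_n(\theta)\mu(\theta)\,d\theta+I(\mu)\Big)^{-1}.$$
By Corollary 3.1 and bounded convergence, $n$ times the right side tends to $1/\int J_\theta\,\mu(\theta)\,d\theta$. Concentrating $\mu$ near a minimizer of $J_\theta$ completes the proof. ■
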